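\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\bmax}{\hat{\beta}_{\max}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Consistency of the Maximal Estimator]{Consistency of the Maximal Volatility Estimator without Jump Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A threshold that separates jumps from diffusion noise should scale with the volatility, which is itself unknown. Das, Goswami and Rajani determine both from the largest solution of one implicit equation, and their main theorem states that the resulting volatility estimator is consistent. We give a short, self-contained proof of that theorem from an elementary inequality for truncated squares and the weak law of large numbers. The proof needs no identification of jump times, no modulus of continuity of Brownian motion and no separate tightness argument. It also covers a fixed false-positive level, which is the setting used in practice.
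\end{abstract}
\maketitle

\noindent{\bf Key words:} Jump diffusion, Volatility estimation, Threshold method, Fixed point\\
{\bf AMSC:} 62F12, 60J76, 91G70

\section{Introduction}
Since the work of Merton \cite{Mer}, jump diffusions have been a standard description of asset prices. In such a model the sample variance of the returns mixes the volatility with the jumps. The threshold method of Mancini \cite{Man} recovers the volatility by discarding the returns that exceed a level $c$ in absolute value. She proved consistency, as the time step $\Delta$ tends to zero, for deterministic levels with $\sqrt{\Delta\ln(1/\Delta)}\ll c\ll1$. For finitely many jumps, her proof uses L\'evy's modulus of continuity to show that the threshold eventually classifies every return correctly. Deterministic levels in the wider range $\sqrt\Delta\ll c\ll 1$ are studied in \cite{FN} and \cite{FM}, where the optimal level is found to depend on the volatility.

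That dependence leads to fixed-point procedures. Iterative schemes are proposed in \cite{FN} and \cite{FM}, and a related one for wavelet denoising is analyzed in \cite{LMRT}. Das, Goswami and Rajani \cite{DGR} define the \emph{maximal estimator} as the largest solution of an implicit equation, and its consistency is their Theorem 2.9. Their argument derives two-sided asymptotics for a Gaussian quantile, appeals to tightness of the estimator on $(0,\infty)$, passes from simple to logarithmic returns, applies Mancini's theorem, and then replaces the deterministic threshold by a random one. The closest later work known to us is that of Boniece, Figueroa-L\'opez and Han \cite{BFH}. They treat the corresponding fixed-point iteration for uncentred increments of much more general semimartingales, and also obtain central limit theorems. Their method compares the iterates with a second sequence of iterates, computed by an oracle who knows where the large jumps are.

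In this paper we prove the theorem of \cite{DGR} without deciding whether any particular return is classified correctly. A return that survives the threshold $c$ adds at most $c^2$ to the sum of squares, whether or not it contains a jump. In the implicit equation, $c$ is a small multiple of the unknown $b$. The total effect of the jumps is therefore a small multiple of $b^2$, for all $b$ at once, and the equation absorbs it. The diffusive variance lost through truncation is bounded by a fourth moment.

The individual tools are familiar. Comparison with a jump-free series is used in \cite{Man} and \cite{BFH}, and termwise bounds for truncated powers are standard (see \cite{JP}). Locating a fixed point by monotonicity is classical \cite{Tar}, and iteration of the truncated variance appears in \cite{LMRT} and \cite{BFH}. Our contribution is to combine these in a single relative error bound, \eqref{rel} below, which gives both the existence of a positive solution and its convergence. No result from the works above is used in the proof.

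Section \ref{main} sets up the model and the estimator and gives the complete proof. Section \ref{conclusion} closes the paper.

\section{Inference of volatility}\label{main}

\subsection{Model hypothesis}
Fix $T>0$, $\mu\in\mathbb R$ and $\beta>0$. The asset price starts from $S_0>0$ and satisfies
\begin{equation}\label{sde}
dS_t=S_{t-}\,(\mu\,dt+\beta\,dW_t+dM_t),\qquad t\in[0,T].
\end{equation}
Here $W$ is a standard Brownian motion and $M_t=\sum_{j=1}^{\mathcal N_t}\xi(j)$ is a compound Poisson process with jump sizes $\xi(j)>-1$. We write $K:=\mathcal N_T$ for the number of jumps, which is almost surely finite.

The data are $N$ simple returns $r(1),\dots,r(N)$ with time step $\Delta=T/N$. All limits are taken as $N\to\infty$. For each $N$, the variables $Z(i):=(W_{i\Delta}-W_{(i-1)\Delta})/\sqrt\Delta$ are independent copies of a standard normal variable $Z$, whose distribution function is denoted by $\Phi$. In \cite{DGR} the returns are described by the discretization
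\begin{equation}\label{euler}
r(i)=\mu\Delta+\beta\sqrt\Delta\,Z(i)+M_{i\Delta}-M_{(i-1)\Delta}.
\end{equation}
Exact sampling of the solution of \eqref{sde} gives instead, with $X_t:=(\mu-\beta^2/2)t+\beta W_t$,
\begin{equation}\label{exact}
r(i)=e^{X_{i\Delta}-X_{(i-1)\Delta}}\prod_{\mathcal N_{(i-1)\Delta}<j\le \mathcal N_{i\Delta}}\big(1+\xi(j)\big)-1.
\end{equation}
We prove the theorem under both descriptions.

\subsection{Maximal estimator}
Let $\bar r$ be the average of the returns and let $SD^2:=\frac1N\sum_{i=1}^N(r(i)-\bar r)^2$. Given a false-positive level $\hat p\in(0,1)$, put
\begin{equation}\label{q}
q:=\Phi^{-1}\left(\frac{1+(1-\hat p)^{1/N}}{2}\right),\qquad \gamma:=q\sqrt\Delta .
\end{equation}

\begin{Definition}[{\cite[Definition 2.6]{DGR}}]
The maximal estimator $\bmax$ is the largest $b\ge0$ such that
\begin{equation}\label{G}
b^2-\frac{SD^2}{\Delta}+\frac1T\sum_{i=1}^N(r(i)-\bar r)^2\,\one_{\{|r(i)-\bar r|>\gamma b\}}=0.
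\end{equation}
\end{Definition}

\noindent In terms of $y_i:=(r(i)-\bar r)/\sqrt\Delta$, equation \eqref{G} reads
\begin{equation}\label{fix}
b^2=H(b),\qquad\text{where}\quad H(b):=\frac1N\sum_{i=1}^N y_i^2\,\one_{\{|y_i|\le qb\}}.
\end{equation}
The function $H$ is non-decreasing, takes finitely many values and vanishes at $0$. So the solution set is finite and contains $0$, and $\bmax$ is well defined. Moreover, for $a\ge 0$,
\begin{equation}\label{mono}
H(a)\ge a^2\quad\Longrightarrow\quad \bmax\ge a .
\end{equation}
Indeed, the sequence $a_0=a$, $a_{n+1}=\sqrt{H(a_n)}$ is then non-decreasing by induction. It takes finitely many values, so it is eventually constant, and that constant solves \eqref{fix}.

\subsection{Consistency of $\bmax$}
The level $\hat p$ may depend on $N$. We assume only that
\begin{equation}\label{level}
(1-\hat p)^{1/N}\to1\qquad\text{and}\qquad \ln(1/\hat p)=o(N).
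\end{equation}
The theorem of \cite{DGR} concerns the choice $\hat p=\min(1,\alpha\Delta^{\ln(1/\Delta)})$ with $\alpha>0$. This satisfies \eqref{level}, since $\hat p\to0$ and $\ln(1/\hat p)=(\ln(N/T))^2-\ln\alpha$ for large $N$. Every constant $\hat p\in(0,1)$ satisfies \eqref{level} as well. We begin with two routine facts.

\begin{Lemma}\label{lemq}
Under \eqref{level}, $q\to\infty$ and $q^2/N\to0$.
\end{Lemma}
\begin{proof}
By \eqref{q}, $P(|Z|\le q)=(1-\hat p)^{1/N}\to1$, so $q\to\infty$. The same identity, the union bound and the Gaussian tail bound give
\[
\hat p=P\Big(\max_{i\le N}|Z(i)|>q\Big)\le 2Ne^{-q^2/2}.
\]
Hence $q^2\le2\ln(2N/\hat p)=o(N)$.
\end{proof}

\noindent Let $\rho(i)$ be the value of \eqref{euler} or \eqref{exact}, whichever is in force, when every $\xi(j)$ is replaced by $0$. Put
\[
v_i:=\frac{\rho(i)-\bar r}{\sqrt\Delta},\qquad m_k:=\frac1N\sum_{i=1}^Nv_i^k .
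\]
Then $\rho(i)=r(i)$, and hence $v_i=y_i$, for all but at most $K$ indices $i$.

\begin{Lemma}\label{lemm}
In probability, $m_2\to\beta^2$ and $m_4\to3\beta^4$.
\end{Lemma}
\begin{proof}
We have $u_i:=\rho(i)/\sqrt\Delta=f_\Delta(Z(i))$, where
\[
f_\Delta(z)=\mu\sqrt\Delta+\beta z\quad\text{under \eqref{euler}},\qquad
f_\Delta(z)=\frac{e^{(\mu-\beta^2/2)\Delta+\beta\sqrt\Delta z}-1}{\sqrt\Delta}\quad\text{under \eqref{exact}}.
\]
In both cases $f_\Delta(z)\to\beta z$. Since $|e^x-1|\le|x|e^{|x|}$, we also have $|f_\Delta(z)|\le Ce^{C|z|}$ for $\Delta\le1$, with $C$ depending only on $\mu$ and $\beta$. By dominated convergence, $Eu_1^k\to\beta^kEZ^k$ for every integer $k\ge1$. The $u_i$ are i.i.d., so $\frac1N\sum_iu_i^k$ has variance at most $Eu_1^{2k}/N\to0$. Thus
\begin{equation}\label{lln}
\frac1N\sum_{i=1}^Nu_i^k\to\beta^kEZ^k\quad\text{in probability}.
\end{equation}
It remains to account for the centring. In both cases $|r(i)-\rho(i)|$ is at most
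\[
R:=e^{2\sup_{t\le T}|X_t|}\prod_{j\le K}(1+|\xi(j)|),
\]
which is almost surely finite and does not depend on $N$. By \eqref{lln} with $k=1$,
\[
\frac{|\bar r|}{\sqrt\Delta}\le\Big|\frac1N\sum_{i=1}^Nu_i\Big|+\frac{KR}{\sqrt{NT}}\to0\quad\text{in probability}.
\]
Expanding $v_i^k=(u_i-\bar r/\sqrt\Delta)^k$ and using \eqref{lln} now gives $m_k\to\beta^kEZ^k$ in probability.
\end{proof}

\begin{Theorem}\label{thm}
Let the returns be given by \eqref{euler} or by \eqref{exact}, and let $\hat p$ satisfy \eqref{level}. Then $\bmax\to\beta$ in probability as $\Delta\to0$.
\end{Theorem}
\begin{proof}
For all real $y,v$ and all $c>0$,
\begin{equation}\label{key}
\big|\,y^2\one_{\{|y|\le c\}}-v^2\,\big|\;\le\; c^2\,\one_{\{y\ne v\}}+\frac{v^4}{c^2}.
\end{equation}
This holds because $y^2\one_{\{|y|\le c\}}$ and $v^2\one_{\{|v|\le c\}}$ both lie in $[0,c^2]$ and agree when $y=v$, while $v^2\one_{\{|v|>c\}}\le v^4/c^2$.

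Apply \eqref{key} to $(y_i,v_i)$ with $c=qb$, and average over $i$. For every $b>0$ we obtain
\[
|H(b)-m_2|\le \frac{Kq^2}{N}\,b^2+\frac{m_4}{q^2b^2}.
\]
If $b\ge\beta/2$, then $1\le 4b^2/\beta^2$ and $1/b^2\le16b^2/\beta^4$. Therefore
\begin{equation}\label{rel}
|H(b)-\beta^2|\le\eta\,b^2\quad\text{for all } b\ge\beta/2,
\end{equation}
where
\[
\eta:=\frac{Kq^2}{N}+\frac{16\,m_4}{\beta^4q^2}+\frac{4\,|m_2-\beta^2|}{\beta^2}.
\]
By Lemmas \ref{lemq} and \ref{lemm}, $\eta\to0$ in probability.

On the event $\{\eta<1\}$ we use \eqref{rel} twice. At $b=\beta/2$ it gives $H(\beta/2)\ge 3\beta^2/4\ge(\beta/2)^2$, so $\bmax\ge\beta/2$ by \eqref{mono}. We may therefore take $b=\bmax$, and \eqref{fix} turns \eqref{rel} into $|\bmax^2-\beta^2|\le\eta\,\bmax^2$. That is,
\[
\frac{\beta}{\sqrt{1+\eta}}\le\bmax\le\frac{\beta}{\sqrt{1-\eta}} .
\]
Since $\eta\to0$ in probability, the theorem follows.
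\end{proof}

\begin{Remark}
(i) The numerical work in \cite{DGR} takes $\hat p=0.01$. If $\hat p$ is held fixed, the proof of Lemma \ref{lemq} shows that $\gamma^2=O(\Delta\ln(1/\Delta))$. The growth condition of \cite{Man}, on which the argument in \cite{DGR} relies, then fails. Theorem \ref{thm} still applies.

(ii) The jumps enter the proof only through the finiteness of $K$ and $R$. The model of \cite{DGR} further assumes that the jump sizes have mean zero, finite variance and no atom at zero, and that $W$, $\mathcal N$ and $\xi$ are independent. None of these assumptions has been used.
\end{Remark}

\section{Conclusion}\label{conclusion}
We have derived the consistency theorem of \cite{DGR} from the pointwise inequality \eqref{key} and the convergence of sample moments. Only two properties of the threshold matter. The limit $q\to\infty$ makes the discarded diffusive variance negligible, and the limit $q^2/N\to0$ does the same for the jumps that are retained. The argument is written for constant volatility and finitely many jumps, which is the setting of that theorem. For stochastic volatility, infinite jump activity and limit distributions of related estimators, the reader is referred to \cite{BFH}.

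\end{document}
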